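# How Much Does Convexity Cost? A Tight Logarithmic Gap for Co-Optimal Transport on Paths with Discrete Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-optimal transport (Co-OT) between combinatorial complexes has a convex relaxation that vanishes exactly on the pairs that the combinatorial complex Weisfeiler–Leman (CCWL) test cannot separate. On attributed paths the test is complete, so one might expect the relaxation to lose only a constant factor. We prove that, for a discrete attribute metric with at least six attribute values, the worst-case loss on $n$-vertex paths is $\Theta(\log n)$. The lower bound comes from explicit ternary words $u,v$ of length $L$. Two copies of $u$ can be cut into ten pieces and reassembled into two copies of $v$, yet one copy needs $\Omega(\log L)$ pieces. The loss therefore persists for every dissimilarity that shrinks by at most a constant factor when both inputs are duplicated. As consequences, the block linear program for minimum common string partition has integrality gap $\Theta(\log L)$, and a free group contains elements of length at most $2L$ with commutator length $\Omega(\log L)$ whose squares are products of ten commutators.

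## 1 Introduction

Comparing two relational structures usually means aligning their parts. Co-optimal transport [12] does this with one coupling for each kind of part, at the price of a nonconvex objective. Recent work [1] formulates Co-OT for attributed combinatorial complexes and relaxes it to a linear program, with $D^{\rm cvx}_{\text{Co-OT}}\le D_{\text{Co-OT}}$. The zero set of the relaxation is CCWL equivalence, which ties it to message-passing topological neural networks (TNNs).

No reverse inequality holds in general, because the relaxation confuses a six-cycle with two triangles [1, Proposition D.8]. That example leaves open how much is lost where CCWL distinguishes everything. Paths are the simplest such class. For trees, even the exact fractional isomorphisms are mixtures of isomorphisms [13]. We determine the loss on paths up to a constant factor.

The closest earlier work concerns minimum common string partition (MCSP). Cormode and Muthukrishnan [5] obtained an $O(\log L\log^*L)$ approximation, and Blum, Lozano and Pinacho Davidson [4] gave an integer program over common blocks. We know of no earlier unbounded lower bound for the integrality gap of that program.

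Block rearrangement is also related to commutator length in free groups [6]. Bartholdi, Ivanov and Fialkovski [3] exhibited a word whose commutator length decreases on squaring. As we recall it, the qualitative fact that $\mathrm{cl}(g)$ can be unbounded while $\mathrm{cl}(g^2)$ stays bounded goes back to Kharlampovich and Myasnikov [8]. In that setting we claim only the explicit words and the logarithmic rate.

Our construction discretizes the nonorientable Arnoux–Yoccoz foliation [2], following its description by Dehn twists in [10]. The parity obstruction is a quantitative relative of Laczkovich's graph without a measurable matching [9]. Our rounding uses locally consistent parsing [5, 7, 11]. The contributions are as follows:

- *We construct words of length $L$ that need $\Omega(\log L)$ blocks in a common partition, although two copies of each need at most ten.*
- *We prove that the worst ratio of Co-OT to convex Co-OT on $n$-vertex paths with discrete attributes, taking at least six values, is $\Theta(\log n)$.*
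- *We deduce the order of the MCSP integrality gap, and a logarithmic barrier for sum- or mean-pooled TNN embeddings.*

## 2 Preliminaries

### 2.1 Co-OT on paths

An *attributed path* is the vertex–edge complex of a path graph, with an attribute on each cell. We write $2\mathcal X$ for two disjoint copies of $\mathcal X$. The *label* of a cell is its augmented attribute from [1]. It records the attribute, the rank, the neighborhood sizes, and the rank sizes of the complex.

Throughout, the label metric is **discrete**: $0<\delta\le d_0(a,b)\le M$ whenever $a\ne b$. This covers the metric of [1, Remark C.8] with categorical attributes. The positive weights $\beta_0,\beta_1,\tau_1$ are fixed. Constants $c,C>0$ may change from line to line and depend only on $\delta$, $M$ and these weights.

Let $\mathcal X,\mathcal Y$ each have $n_0$ vertices and $n_1$ edges. Let $A_{\mathcal X},A_{\mathcal Y}$ be the adjacency matrices of their incidence graphs, whose nodes are the cells. A matrix $S$ indexed by cells is *feasible* if it is doubly stochastic and block diagonal by rank, with blocks $S_0,S_1$. Using the entrywise norm, put

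$$\mathrm{res}(S)=\|A_{\mathcal X}S-SA_{\mathcal Y}\|_1,\qquad \mathrm{mis}(S)=\sum_{i,j\text{ with different labels}}S(i,j).$$

With $C_r$ the matrix of label distances in rank $r$, define

$$\Phi(S)=\sum_{r=0,1}\frac{\beta_r}{n_r}\langle C_r,S_r\rangle+\frac{\tau_1}{2n_0n_1}\mathrm{res}(S).$$

By [1, Appendix D.2], $D^{\rm cvx}_{\text{Co-OT}}$ is the minimum of $\Phi$ over feasible matrices. The unrelaxed objective is affine in each coupling separately and equals $\Phi$ on permutations [1, Lemma D.2]. Hence $D_{\text{Co-OT}}$ is the minimum of $\Phi$ over feasible permutation matrices. For $n$-vertex paths and for their doubles,

$$\Phi(S)=\Theta\big(\mathrm{mis}(S)/n+\mathrm{res}(S)/n^2\big).\tag{1}$$

The function res is a seminorm. If $Q$ is the 0/1 matrix of an isomorphism between subpaths of the two incidence graphs, only the incidences leaving those subpaths contribute to it. Thus

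$$\mathrm{res}(Q)\le4.\tag{2}$$

### 2.2 Common string partitions

Let $u,v$ be anagrams. A *block* is a pair of intervals, one in each word, that spell the same word from left to right. A *common partition* is a set of blocks covering every position of both words exactly once. Its minimum size is $\mathrm{mcsp}(u,v)$. The same definition applies to two collections of words.

The linear relaxation assigns nonnegative weights to blocks so that every position is covered with total weight one. We denote the least total weight by $\mathrm{mcsp}^*(u,v)$.

## 3 Words that are easier to match twice than once

### 3.1 The construction

**Definition 3.1.** Let $u_0=012$ and $v_0=021$. To obtain $u_{k+1}$ from $u_k$, put $r=k\bmod3$. After each occurrence of $r$, insert $pq$, where $p$ is the cyclically next letter and $q$ is the third letter. Define $v_{k+1}$ from $v_k$ in the same way.

For example, $u_1=01212$ and $u_2=012021202$. The lengths $3,5,9,17,31,\dots$ satisfy the tribonacci recurrence.

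**Proposition 3.2 (Doubling gap).** *Let $u=u_K$ and $v=v_K$ have length $L$. Then*

$$\mathrm{mcsp}(\{u,u\},\{v,v\})\le10,\qquad \mathrm{mcsp}^*(u,v)\le5,\qquad \mathrm{mcsp}(u,v)\ge c\log L.$$

The proof is in Appendix A. The two words code interleaved orbits of an interval exchange that reverses orientation. With two copies, each point can be matched to both of its neighbors. With one copy, odd return times obstruct the matching at every scale.

### 3.2 Commutator length

**Corollary 3.3.** *In the free group on three letters, $g=u_Kv_K^{-1}$ satisfies $\mathrm{cl}(g^2)\le10$ and, for large $K$, $\mathrm{cl}(g)\ge c\log L$.*

*Proof.* Exchanging two adjacent factors changes a product by one commutator. Ten blocks can be reordered by nine such exchanges, so $\mathrm{cl}(u^2v^{-2})\le9$. One more exchange gives $g^2$.

A cyclic block interchange replaces a cyclic word $w_1w_2w_3w_4$ by $w_1w_4w_3w_2$. By [6, Theorem B], at most $\mathrm{cl}(uv^{-1})$ of them transform $u$ into its anagram $v$. Each makes at most four cuts, so $\mathrm{mcsp}(u,v)\le4\,\mathrm{cl}(g)+2$. ∎

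## 4 The relaxation gap of convex Co-OT

### 4.1 Encoding and rounding

For a word $u$ of length $L$ and $n\ge3L+2$, define an $n$-vertex path $\mathcal P_n(u)$ as follows. Replace each letter $p$ by three vertices with attributes $\langle,\ p,\ \rangle$. Add one vertex with attribute $\star$ at the start and $n-3L-1$ such vertices at the end. Give every edge the attribute $\star$. The brackets record the reading direction.

**Lemma 4.1 (Encoding).** *Let $\mathcal X=\mathcal P_n(u)$ and $\mathcal Y=\mathcal P_n(v)$ for anagrams $u,v$.*

1. *Some feasible $S$ has $\mathrm{mis}(S)=0$ and $\mathrm{res}(S)\le8\,\mathrm{mcsp}^*(u,v)+4$.*
2. *For $2\mathcal X,2\mathcal Y$, some feasible permutation $P$ has $\mathrm{mis}(P)=0$ and $\mathrm{res}(P)\le8\,\mathrm{mcsp}(\{u,u\},\{v,v\})+8$.*
3. *For $\mathcal X,\mathcal Y$, every feasible permutation $P$ with $\mathrm{mis}(P)=0$ has $\mathrm{res}(P)\ge\mathrm{mcsp}(u,v)-1$.*

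**Proposition 4.2 (Rounding).** *For any two attributed paths with $n\ge3$ vertices each and any feasible $S$, there is a feasible permutation $P$ with*

$$\mathrm{mis}(P)\le\mathrm{mis}(S),\qquad \mathrm{res}(P)\le C\log n\,\big(\mathrm{mis}(S)+\mathrm{res}(S)\big).$$

These are proved in Appendices B and C. Together they give the main result.

**Theorem 4.3 (Tight gap).** *Assume the label metric is discrete. Any two attributed paths with $n\ge3$ vertices each satisfy*

$$D_{\text{Co-OT}}(\mathcal X,\mathcal Y)\le C\log n\cdot D^{\rm cvx}_{\text{Co-OT}}(\mathcal X,\mathcal Y).$$

*If six attribute values are available, then for every large $n$ there are $n$-vertex paths with*

$$D^{\rm cvx}_{\text{Co-OT}}(\mathcal X,\mathcal Y)\le\frac{22\tau_1}{n(n-1)},\qquad D_{\text{Co-OT}}(2\mathcal X,2\mathcal Y)\le\frac{11\tau_1}{n(n-1)},\qquad D_{\text{Co-OT}}(\mathcal X,\mathcal Y)\ge\frac{c\log n}{n^2}.$$

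*Proof.* For the first claim, round an optimal $S$ and use (1).

For the second, take the largest $K$ with $3L+2\le n$, so that $L=\Theta(n)$, and encode $u_K,v_K$. Proposition 3.2 and Lemma 4.1 give residuals at most 44 and 88 with no mismatches. These yield the two upper bounds. Every feasible permutation for $\mathcal X,\mathcal Y$ has either $\mathrm{mis}\ge1$ or $\mathrm{res}\ge c\log n$. In both cases (1) gives the lower bound. ∎

### 4.2 Consequences

**Corollary 4.4 (MCSP integrality gap).** *Over any alphabet with at least three letters, the maximum of $\mathrm{mcsp}/\mathrm{mcsp}^*$ over anagrams of length at most $L$ is $\Theta(\log L)$.*

*Proof.* The lower bound is Proposition 3.2. For the upper bound, encode with the least admissible $n$ and apply Lemma 4.1(1), Proposition 4.2 and Lemma 4.1(3) in turn, using $\mathrm{mcsp}^*\ge1$. ∎

The gap is not merely additive. Concatenate $q$ copies of $(u,v)$ written in disjoint alphabets. The relaxation has value at most $5q$. Cutting a common partition at the $q-1$ junctions shows that it has at least $q(\mathrm{mcsp}(u,v)-1)$ blocks.

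**Corollary 4.5 (Duplication barrier).** *Under the assumptions of both parts of Theorem 4.3, fix a large $n$ and $\kappa>0$. Suppose a dissimilarity $D$ satisfies $D(2\mathcal X,2\mathcal Y)\ge\kappa D(\mathcal X,\mathcal Y)$ for $n$-vertex paths. If $D\le D_{\text{Co-OT}}\le\Lambda D$ holds on these pairs and on their doubles, then $\Lambda\ge c\kappa\log n$.*

*Proof.* For the pair in Theorem 4.3,

$$c\log n/n^2\le\Lambda D(\mathcal X,\mathcal Y)\le(\Lambda/\kappa)\,D_{\text{Co-OT}}(2\mathcal X,2\mathcal Y)\le C\Lambda/(\kappa n^2).\qquad∎$$

The corollary applies to $D=\|f(\mathcal X)-f(\mathcal Y)\|$ in any norm, where $f$ is the sum or mean of the cell embeddings that a message-passing TNN computes from the original attributes. Here $\kappa$ is 2 or 1, and the depth, width and parameters may depend on $n$.

## 5 Conclusion

On paths with discrete attributes, convex Co-OT has the same zero set as Co-OT but loses a factor of order $\log n$ in the worst case. Passing to two copies already causes a loss of this order, so a better relaxation must be sensitive to duplication. Our upper bound does not cover general trees or non-discrete attribute metrics. We do not know whether the gap is larger there.

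## Appendix A: Proof of the doubling gap (Proposition 3.2)

### A.1 An interval exchange with flips

Let $t_0=t_1=t_2=1$ and $t_{k+3}=t_k+t_{k+1}+t_{k+2}$. These numbers are odd, and $t_k=\Theta(\lambda^k)$ with $\lambda\approx1.84$. Letters are taken modulo 3.

At level $k$, put $m_{j\bmod3}=t_j$ for $j=k,k+1,k+2$. Let $I^k$ be the union of the three intervals $I^k_p=\{p\}\times(0,m_{p-1}+m_{p+1})$, and define

$$T_k(p,x)=\begin{cases}(p+1,\ m_{p-1}-x),&x<m_{p-1},\\(p-1,\ t_{k+3}-x),&x>m_{p-1}.\end{cases}$$

We disregard points with integer $x$. Then $T_k$ is a length-preserving bijection. It has six *branches* $J^k_{pq}=I^k_p\cap T_k^{-1}I^k_q$ and reverses each of them. The length of $J^k_{pq}$ is $m_r$, where $r$ is the third letter. The *letter* of $(p,x)$ is $p$.

**Lemma A.1 (First return).** *There is a letter-preserving embedding $\iota:I^k\to I^{k+1}$, translating each interval by an even integer, under which $T_k$ is the first-return map of $T_{k+1}$. Let $r=k\bmod3$. Points of $J^k_{rp}$ return in three steps, visiting the letters $r,p,q,p$, where $q$ is the third letter. All other points return in one step. These excursions cover $I^{k+1}$.*

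*Proof.* Rotate the letters so that $r=0$. Write $(m_0,m_1,m_2)=(a,b,c)$, so $a\le b\le c$, and put $d=b+c$. At the next level $a$ becomes $a+d$. Let $\iota$ add $d$ on $I^k_1$ and be the identity on the other two intervals.

Substitution gives $T_{k+1}\iota=\iota T_k$ on $I^k_1\cup I^k_2$. On $I^k_0$, the map $T_{k+1}$ acts as follows:

$$\begin{aligned}(0,x)&\mapsto(1,c-x)\mapsto(2,a+b+x)\mapsto(1,d+c-x)&&(0<x<c),\\(0,x)&\mapsto(2,a+2d-x)\mapsto(1,x)\mapsto(2,a+d-x)&&(c<x<d).\end{aligned}$$

Both lines end at $\iota T_k(0,x)$. The intermediate points fill $\{1\}\times(0,d)$ and $\{2\}\times(a+b,a+b+d)$, which together form the complement of $\iota I^k$. ∎

Fix $K$, and write $T=T_K$, $I=I^K$ and $L=t_{K+3}$. Let $\Omega^+$ and $\Omega^-$ be the points of $I$ with $x\equiv\frac12$ and $x\equiv\frac32\pmod2$, respectively. Each set has $L$ points and is $T$-invariant, because all the $t_j$ are odd.

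For $K=0$, these sets are single cycles with letters $012$ and $021$. By Lemma A.1, they are single cycles for every $K$, and they spell $u_K$ and $v_K$ from suitable starting points. We identify the positions of $u$ with $\Omega^+$ and those of $v$ with $\Omega^-$.

### A.2 Two copies need at most ten blocks

Let $z_0,\dots,z_{L-1}$ be the positions of $u$. Identify position $i$ of copy $\varepsilon\in\{\pm1\}$ with $(z_i,(-1)^i\varepsilon)$, and do the same for $v$. Within a copy, the successor of a position is given by $\widetilde T(z,s)=(Tz,-s)$.

Define $\psi(z,s)=(z+s,-s)$, where addition is modulo the even length of the interval containing $z$. This is a letter-preserving bijection from $\Omega^+\times\{\pm1\}$ to $\Omega^-\times\{\pm1\}$.

For exactly six pairs $(z,s)$, the step from $z$ to $z+s$ wraps around or crosses a branch boundary. For all others, $T(z+s)=Tz-s$, so $\psi\widetilde T(z,s)=\widetilde T\psi(z,s)$.

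End a block at the six exceptional positions, at the last positions of the two copies of $u$, and at the preimages of the last positions of the two copies of $v$. This gives a common partition with at most ten blocks. Forgetting the copies and giving each block weight $\frac12$ shows that $\mathrm{mcsp}^*(u,v)\le5$.

### A.3 Towers

Use Lemma A.1 to regard every $I^k$ as a subset of $I$. Then $J^k_{pq}\subseteq J^K_{pq}$, and $J^k_{pq}$ has a constant return time $h^k_{pq}$ to $I^k$ under $T$. The *floors* $T^iJ^k_{pq}$, for $0\le i<h^k_{pq}$, are intervals, and over all six branches they partition $I$. With $r=k\bmod3$,

$$h^k_{rp}=h^{k+1}_{rp}+h^{k+1}_{pq}+h^{k+1}_{qp},\tag{3}$$

and the other four return times are unchanged. Since $h^K_{pq}=1$, **every return time is odd**.

**Lemma A.2 (Heights).** *For $0\le k\le K$, we have $L/t_{k+9}\le h^k_{pq}\le2L/t_k$.*

*Proof.* Each floor has length at least $t_k$, and $I$ has length $2L$. This gives the upper bound. The lower bound is trivial if $k+6>K$.

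Otherwise put $g_r=h_{pq}+h_{qp}$ at each level, so that $\sum_rg_rm_r=2L$. At level $k+6$, some $g_r$ is therefore at least $2L/t_{k+9}$. Step (3) adds $g_r$ to $h_{rp}$ and $h_{rq}$, and hence to $g_p$ and $g_q$. Each letter serves as $r$ once in any three consecutive steps. So three steps bring every $g$ to at least $2L/t_{k+9}$, and three more do the same for every $h$. ∎

**Lemma A.3 (Long blocks move points little).** *If the orbits of $z,z'$ have the same first $\ell$ letters, with $1\le\ell\le L$, then $|z-z'|\le CL/\ell$.*

*Proof.* In the notation of Lemma A.1, a $T_{k+1}$-orbit reaches $I_0^{k+1}=I_0^k$ within four steps. Indeed, the passages $1,2,1$ and $2,1,2$ translate by $d$ and $-d$, while $I_1^{k+1}$ and $I_2^{k+1}$ have length at most $2d$.

Two points of $I_p^{k+1}$ with the same next letter lie in the same branch. They therefore return to $I^{k+1}$ simultaneously, in the same interval and at the same distance. Put

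$$\sigma_k=4\sum_{j=k+1}^K2L/t_j\le CL/t_k.$$

Suppose $\sigma_k\le\ell-1$. By descending induction and Lemma A.2, the two orbits lie in a common interval $I^k_p$ at some time at most $\sigma_k$. Hence $|z-z'|<t_{k+3}$.

Take the least $k$ with $\sigma_k\le\ell-1$, which exists because $\sigma_K=0$. If $k=0$, then $|z-z'|<3\le3L/\ell$. Otherwise $\ell<1+\sigma_{k-1}\le CL/t_{k+3}$, and the claim follows. ∎

For a function $H$ on $I$, define $\partial H=H+H\circ T^{-1}$.

**Lemma A.4 (Parity obstruction).** *Let $0\le k\le K$. If a step function $H$ satisfies $|H|\ge\frac12$ and has fewer than $L/t_{k+9}$ jumps inside the three intervals, then $\int_I|\partial H|\ge t_k$.*

*Proof.* Use the notation $a\le b\le c$ of Lemma A.1 at level $k$. Let $J=J^k_{01}=\{0\}\times(0,c)$ and $U=\{0\}\times(c-a,c)$. On $U$, the map $T_k$ acts by

$$(0,x)\mapsto(1,c-x)\mapsto(2,a-c+x)\mapsto(0,b-a+c-x)\in J.$$

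Thus $T^mU\subseteq J$ for the odd number $m=h^k_{01}+h^k_{12}+h^k_{20}$. The sets $U,\dots,T^{m-1}U$ lie in different floors, so any $m$ consecutive iterates of $U$ are disjoint.

By Lemma A.2, $H$ is constant on some floor $T^iJ$. For $z\in T^iU$, since $m$ is odd,

$$1\le|H(z)+H(T^mz)|=\Big|\sum_{j=1}^m(-1)^{j-1}\partial H(T^jz)\Big|.$$

Integrate over $T^iU$, which has length $t_k$, and use disjointness. ∎

### A.4 One copy needs logarithmically many blocks

Take a common partition of $u,v$ with block lengths $\ell_1,\dots,\ell_b$. It defines a letter-preserving bijection $g:\Omega^+\to\Omega^-$. For $z\in\Omega^+$, let $\chi_z=\mathbf 1_{x>z}-\mathbf 1_{x>g(z)}$ on the interval containing $z$, and let $\chi_z=0$ elsewhere. Let $f_j$ be the sum of the $\chi_z$ over the positions of block $j$.

The function $G=-\frac12+\sum_jf_j$ does not depend on $g$. It equals $\frac12$ on $(\frac12,\frac32)+2\mathbb Z$ and $-\frac12$ elsewhere. Each branch of $T$ has the form $x\mapsto\text{odd}-x$, so $\partial G=0$ almost everywhere.

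If $z$ and $Tz$ are consecutive positions of one block, then $z$ and $g(z)$ lie in the same branch. That branch is reversed, so $\chi_z\circ T^{-1}=-\chi_{Tz}$. Hence $\partial f_j$ telescopes to two terms, and Lemma A.3 gives

$$\int_I|\partial f_j|\le CL/\ell_j.$$

For $0\le k\le K$, put $s_k=L/t_k$ and

$$H_k=-\tfrac12+\sum_{\ell_j\le s_k}f_j=G-\sum_{\ell_j>s_k}f_j.$$

The first expression shows that $H_k$ takes values in $\frac12+\mathbb Z$ and has at most $2\sum_{\ell_j\le s_k}\ell_j$ jumps. The second shows that $\int_I|\partial H_k|\le CL\sum_{\ell_j>s_k}1/\ell_j$.

By Lemma A.4, either the first bound is at least $L/t_{k+9}\ge cs_k$, or the second is at least $t_k=L/s_k$. In both cases,

$$\sum_{j=1}^b\min\Big(\frac{\ell_j}{s_k},\frac{s_k}{\ell_j}\Big)\ge c.$$

Sum over $k=0,\dots,K$. Since $s_k=\Theta(L\lambda^{-k})$, each block contributes $O(1)$ in total. Therefore $b\ge c(K+1)\ge c\log L$. ∎

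## Appendix B: Proof of the encoding lemma (Lemma 4.1)

Each letter gives a *gadget* of five cells: three vertices and two edges. Consecutive gadgets are joined by one of $L-1$ *link* edges. The remaining cells form two tails.

For (1), take an optimal fractional partition, of weight $\mu$. Each block gives a label-preserving translation of its gadgets and the links between them. Add the matrices of these translations with their weights, and add the identity on both tails.

All rows and columns now sum to one, except possibly those of links. The links have total deficit $(L-1)-(L-\mu)=\mu-1$ on each side. They all carry the same label, so any coupling of the deficits completes $S$ without mismatches. By (2), $\mathrm{res}(S)\le4(\mu+2+\mu-1)$.

For (2), apply the same construction to an integral partition with $b$ blocks. There are four tails and $b-2$ leftover links on each side, which we match bijectively.

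For (3), $P$ induces a letter-preserving bijection $g$ between the positions of $u$ and $v$. Suppose it preserves all incidences between the letter vertices $i$ and $i+1$. The image path then reads letter, $\rangle$, $\langle$, letter, which forces $g(i+1)=g(i)+1$. At most $\mathrm{res}(P)$ incidences are not preserved, so $g$ consists of at most $\mathrm{res}(P)+1$ blocks. ∎

## Appendix C: Proof of the rounding bound (Proposition 4.2)

Write the labels along the two incidence graphs as words $x,y$ of length $N=2n-1\ge5$. Labels record rank and degree, so the labels at the *ends* $1,N$ occur at no other positions of either word.

Extend $S$ by zero outside $[N]^2$. For $i,j\in[N]$, put

$$R(i,j)=S(i-1,j)+S(i+1,j)-S(i,j-1)-S(i,j+1),\qquad Z(i,j)=S(i,j)\mathbf 1[x_i\ne y_j].$$

Let $e_i=\sum_j(|R(i,j)|+Z(i,j))$ and $e(J)=\sum_{i\in J}e_i$. Then $E:=e([N])=\mathrm{res}(S)+\mathrm{mis}(S)$.

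A *copy* of an interval $J$ of $x$ is a label-preserving translation or reflection $\phi$ of $J$ into $y$. A position $1<i<N$ is *asymmetric* if its two neighbors have different labels.

### C.1 Mass is concentrated on copies

**Lemma C.1.** *Let $J$ contain an asymmetric position $i$ and both its neighbors. Row $i$ of $S$ puts mass at least $1-5e(J)$ on the columns $\phi(i)$, where $\phi$ ranges over the copies of $J$.*

*Proof.* Call the other columns *bad*. Those with $y_j\ne x_i$ carry mass at most $e_i$. Any remaining bad column $j$ is not an end, and $y_{j+1}$ differs from $x_{i-1}$ or from $x_{i+1}$. Reversing $x$ exchanges these two cases, so it suffices to bound the mass in the first case by $2e(J)$.

The map $i+t\mapsto j+t$ is not a copy of $J$. Take $t$ of least absolute value at which it fails. The preceding pair of positions has equal labels and is not a pair of ends. Hence $j+t\in[N]$ and $x_{i+t}\ne y_{j+t}$.

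Put $w(s)=S(i+s,j+s)-S(i+s-1,j+s+1)$. Between $0$ and $t$ we have the discrete d'Alembert identity

$$w(s+1)-w(s)=R(i+s,j+s+1).$$

Since $w(0)=S(i,j)-Z(i-1,j+1)$ and $w(t)\le Z(i+t,j+t)$,

$$S(i,j)\le Z(i-1,j+1)+Z(i+t,j+t)+\sum_s|R(i+s,j+s+1)|.$$

All rows that appear here lie in $J$. In each of the three terms, different $j$ use different diagonals. Summing over $j$ gives at most $2e(J)$. ∎

### C.2 A parsing invariant under reversal

In both words we define nested sets of *marks* $P_0\supseteq P_1\supseteq\cdots$. The set $P_0$ consists of the ends and the asymmetric positions. At level $k$ we use the following terms.

- A *segment* is a closed interval between consecutive marks of $P_k$.
- The *name* of an oriented segment lists, for each position, its label and which of $P_0,\dots,P_k$ contain it.
- The *type* of a non-end mark is the unordered pair of names of its two segments, read away from the mark. These names differ because the mark is asymmetric.

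Give each type at each level an independent uniform priority in $[0,1]$, shared by $x$ and $y$. Ends have priority $-\infty$ and always survive. Another mark *survives* into $P_{k+1}$ if its priority is at most those of both neighboring marks and is strictly below at least one of them.

No three consecutive non-end marks survive, and the last non-end mark does not survive. So at most $2/3$ of the non-end marks survive each round. At some fixed level $h=O(\log n)$, each word is a single segment.

A segment has *color* $\theta$ if both its endpoints have type $\theta$ and neither survives. Otherwise it is uncolored. We also add a level $-1$, whose segments are the intervals $[i,i+1]$, named by their two labels and colored by the unordered pair of those labels.

A *stretch* is a maximal sequence of consecutive segments of one color. The stretches at level $-1$ are exactly the level-0 segments. The name of a level-$(k+1)$ segment $B$ determines the names and colors of the level-$k$ segments inside it. In particular, it determines the number $\rho(B)$ of stretches and uncolored segments into which $B$ splits.

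**Lemma C.2 (Periodicity).** *Any two sequences of $m$ consecutive segments, all of the same color, contain $m-1$ consecutive segments each whose names agree, possibly after reversing one sequence.*

*Proof.* At level $-1$, two labels alternate. At other levels, let the color be $\{s,t\}$. Each segment has both its name and its reversed name in this set. If $t$ is the reversal of $s$, the sequence reads $s,s,\dots$ in one direction. Otherwise all its segments are palindromes and alternate between $s$ and $t$. In every case a shift by at most one segment aligns the sequences. ∎

For a segment $B$ at level $k\ge0$, let $\widehat B$ be $B$ extended by seven level-$k$ segments on each side, stopping at the ends.

**Lemma C.3 (Locality).** *A copy of $\widehat B$ maps $B$ onto a level-$k$ segment with the same name and color. Moreover, for every position $i$ and level $k\ge0$,*

$$\mathbb E\sum_{B:\ i\in\widehat B}\rho(B)\le C.$$

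*Proof.* Let $\phi$ be a copy of an interval $J$. Call $i\in J$ *$k$-safe* if, on each side of $i$, the interval $J$ contains either the end of $x$ or five marks of $P_k$ other than $i$. We claim that $\phi$ preserves membership and non-membership in $P_0,\dots,P_k$ at $k$-safe positions. For $k=0$, membership depends only on the label and the neighboring labels.

Let $i$ be $(k+1)$-safe. On a side where $J$ does not reach the end, five survivors require at least seven marks of $P_k$. So all positions up to the second mark of $P_k$ on either side of $i$ are $k$-safe. These positions determine whether $i$ survives, which proves the claim.

For $J=\widehat B$, the segment $B$ and two segments on each side of it are $k$-safe. They determine the name and color of $B$.

The sum in the second assertion runs over at most 16 consecutive segments, whose union contains $i$. At level 0, each has $\rho=1$. For $k\ge1$, condition on $P_0,\dots,P_{k-1}$, and group the non-end marks of $P_{k-1}$ into maximal runs of equal type. If $r(B)$ runs meet the interior of $B$, then $\rho(B)\le2r(B)+1$.

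Apart from the first and last, none of these runs has lower priority than both its neighbors, since its first mark would then survive. Their priorities therefore rise and then fall.

If the largest of the $r(B)$ equals $r\ge1$, then some $\lceil r/2\rceil$ consecutive runs within $O(r)$ runs of $i$ have strictly monotone priorities. At a given location, this is impossible if a type repeats, and otherwise has probability at most $2/\lceil r/2\rceil!$. The expectation is thus at most $C+C\sum_rr^2/\lceil r/2\rceil!$, a constant. ∎

### C.3 Comparing segment counts

Let $\Delta_k(w)$ be the number of level-$k$ segments named $w$, up to reversal, in $x$ minus the number in $y$. Define $\Gamma_k(\theta)$ in the same way for colors.

**Lemma C.4.** *We have $\mathbb E\sum_w\rho(w)|\Delta_k(w)|\le CE$ for $k\ge0$, and $\sum_\theta|\Gamma_k(\theta)|\le CE$ for $k\ge-1$.*

*Proof.* Let $k\ge0$. Take each segment in both orientations, and classify the oriented segments by name and color. The *anchor* of an oriented segment is its first position, or its second position if the first is an end. Anchors are asymmetric. Distinct members of a class in one word have distinct anchors, because the two segments leaving a mark have different names.

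By Lemmas C.1 and C.3, the anchor of $B$ sends mass at least $1-5e(\widehat B)$ to anchors of the same class in $y$. Every column sums to one. Hence the excess of $x$ over $y$ in a class is at most $5\sum_Be(\widehat B)$, summed over its members in $x$.

Weighting by $\rho$ and summing over classes bounds the weighted excess by

$$10\sum_ie_i\sum_{B:\ i\in\widehat B}\rho(B),$$

whose expectation is at most $CE$. Without the weights, the bound is $160E$. Exchanging $x$ and $y$ bounds the deficits. Merging classes proves both claims for $k\ge0$.

For $k=-1$, let $N_x(a,b)$ count the ordered adjacent pairs in $x$ with labels $a,b$. The sums of $(A_{\mathcal X}S)(i,j)$ over $x_i=a$, $y_j=b$ differ from $N_x(a,b)$ by at most $4\,\mathrm{mis}(S)$, in total over all $a,b$. The same holds for $SA_{\mathcal Y}$ and $N_y$. Thus $\|N_x-N_y\|_1\le\mathrm{res}(S)+8\,\mathrm{mis}(S)$. ∎

### C.4 Building the permutation

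If $x$ equals $y$ or its reversal, take that isomorphism. Otherwise, we build a family of copies whose domains have disjoint interiors, as do their images. We descend through the levels with the following invariant:

> At level $k$, every copy matches whole level-$k$ segments with equal names, and no name occurs, up to reversal, among the uncovered segments of both words.

Under the invariant, exactly $|\Delta_k(w)|$ uncovered segments are named $w$. The empty family satisfies it at level $h$.

To pass from level $k+1$ to level $k$, split the uncovered segments into their

$$r=\sum_w\rho(w)|\Delta_{k+1}(w)|$$

stretches and uncolored segments. The covered parts have equal color counts, so the uncovered counts of color $\theta$ differ by $\Gamma_k(\theta)$.

While both words have a stretch of some color $\theta$, choose one in each word and let $m$ be the smaller number of segments. Remove $m$ segments from one end of each. By Lemma C.2, one new copy matches $m-1$ of them, and we set aside the remaining segment on each side. Each step exhausts a stretch, so there are at most $r$ steps.

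At most $3r+\sum_\theta|\Gamma_k(\theta)|$ segments are now uncovered. Match those with equal names one at a time until the invariant holds. By Lemma C.4, this level adds $O(E)$ copies in expectation.

After level $-1$, only $\sum_\theta|\Gamma_{-1}(\theta)|=O(E)$ unit segments remain uncovered. For some choice of priorities, the domains of the copies and the uncovered unit segments therefore tile $x$ by $q$ intervals, with $1\le q\le CE\log n$.

Define $P$ by the copies on the interiors of their domains. This leaves $q+1$ positions in each word. Match equal labels among them for as long as possible, and match the rest by rank.

The number of mismatches is $\sum_a(\#_x(a)-\#_y(a))_+$, where $\#_x(a)$ counts the occurrences of label $a$ in $x$. This is at most $\mathrm{mis}(S)$, because $S$ is doubly stochastic. Finally, $P$ is a sum of at most $2q+1$ isomorphisms between subpaths, so (2) gives $\mathrm{res}(P)\le4(2q+1)\le CE\log n$. ∎
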